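# ESTIMATING THE NESTED DISTANCE WITHOUT COMPARING ALL SCENARIOS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nested distance of two scenario trees is computed by a recursion which compares every scenario of one tree with every scenario of the other. We ask how much of this work is needed if a constant factor may be lost. We consider finite trees with $N$ scenarios in total, $T$ stages, at most $b$ successors per node and scenario probabilities at least $p_{\min}$. The scenarios lie in an arbitrary metric space. Real arithmetic and evaluations of the metric have unit cost.

The main result is a randomized algorithm which, for any $\delta>0$, needs $O(Np_{\min}^{-\delta}(bT)^K)$ operations. It always returns an upper bound for the nested distance of order $r\ge1$, and with high probability the bound is tight within a factor $C$. The constants $C$ and $K$ are large, but depend on $\delta$ only. The effort is thus almost linear if $bT=N^{o(1)}$ and $p_{\min}\ge N^{-O(1)}$. A second algorithm attains the factor $3+\varepsilon$ with $O(\varepsilon^{-1}b^5T^2N^{7/4}\log(NT))$ operations, for arbitrary probabilities.

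In general metric spaces, quadratically many evaluations remain necessary for deterministic algorithms with a fixed factor and a fixed order. They are also necessary for randomized algorithms with a factor below $3$, if $r$ is at least a suitable multiple of $\log N$.

**Key words.** Stochastic Optimization, Nested Distance, Scenario Trees, Randomized Algorithms

**AMS subject classifications.** 90C15, 68W20, 68W25

## 1. Introduction.

Multistage stochastic programs in finance, energy and logistics are solved on scenario trees. Pflug and Pichler [17] showed that, for convex problems with Lipschitz loss, exchanging one tree for another changes the optimal value by at most a multiple of their *nested distance*. The distance has since become a standard criterion in scenario generation and reduction, where evaluating it is a recognized bottleneck [13, 18].

It is evaluated by backward recursion [4, 18], with one transportation problem for each pair of nodes at the same stage. The recursion has been accelerated by entropic regularization [12, 19, 20], by parallelization [8] and by lazy evaluation [10]. To our knowledge, no method with a constant relative error has been shown to avoid quadratic effort in the worst case, even on binary trees with a growing number of stages. Hardness results for succinctly described trees are given in [6], and for the related subtree isomorphism problem in [1].

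In their outlook, Pflug and Pichler propose to save comparisons of subtrees by means of the dual problem. We ask how many comparisons are needed at all. Their stability theorem requires only an upper bound on the distance, so it is natural to accept a bound which is tight up to a constant factor.

For the Wasserstein distance this concession does not help: in a general metric space, any constant factor requires quadratically many distance evaluations [5]. (Additive errors allow for less [7].) One might expect the nested distance to be harder still. On trees with small branching the opposite is true. For two complete binary trees with equally likely scenarios, $N^{1+\delta}$ operations suffice for a factor which depends neither on the horizon, nor on the order, nor on the metric. The saving cannot come from verifying a dual solution, as randomization turns out to be essential.

The design of our algorithms is borrowed from work on the edit distance of strings. Chakraborty, Das, Goldenberg, Koucký and Saks [11] treat blocks with many close neighbours through pivots and the triangle inequality, and locate the neighbours of the other blocks by sampling. Koucký and Saks [15] and Brakensiek and Rubinstein [9] reach almost linear time, up to an additive error, with a hierarchy of block sizes and recursive calls to a slower algorithm. Andoni and Nosatzki [2] remove the additive error. See [14] for a related result on the Fréchet distance. We also use random pivots as in the distance oracles of Thorup and Zwick [23], and a sampling weight familiar from $k$-means seeding [3].

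The results for strings rely on the linear order of the letters, whereas scenario trees are unordered, weighted and unbalanced. The new ingredients here are a sampling inequality for nested couplings, which treats all distance scales and all orders at once, and a two-index recursion for subtrees of very different sizes and probabilities.

The paper proceeds as follows. Section 2 fixes the setting and Section 3 provides four lemmas. Section 4 obtains the factor $3+\varepsilon$. Section 5 contains the main result, and Section 6 the lower bounds.

## 2. Definitions and Problem Description.

We use the following objects.

- **Trees.** Two finite rooted trees $\mathbb P$ and $\tilde{\mathbb P}$ are given, with stages $0,\dots,T$, $T\ge1$, and all leaves (scenarios) at stage $T$. Each node has at most $b$ successors, with positive conditional probabilities. Every node counts as its own descendant. We write $p(y\mid u)$ for the probability of reaching $y$ from $u$, and $p(B\mid u)$ for its sum over a set $B$ of nodes at one stage.
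- **Sizes.** The *size* $s(u)$ is the number of leaves below $u$. The trees have $N$ leaves together, and $p_{\min}$ is the smallest probability of a leaf. Note that $N\le2/p_{\min}$. A *forest* is a collection of subtrees whose roots are distinct nodes at a common stage.
- **The scenario distance.** An arbitrary pseudometric $d$ is given on the $N$ leaves. The choice in [17] is $d(\omega,\tilde\omega)=\sum_t d_t(\xi_t,\tilde\xi_t)$. Conversely, every $d$ is of this form with values at the last stage only.
- **The nested distance.** For $1\le r<\infty$, $\mathsf{dl}_r(\mathbb P,\tilde{\mathbb P})$ is the least value of $\|d\|_{L^r(\pi)}$ over couplings $\pi$ with the following property: given any pair of current nodes, each coordinate moves on with the conditional probabilities of its own tree [17, Definition 5.1 and Lemma 5.5].
- **Operations.** Real arithmetic, comparisons, $r$-th powers and roots, uniform random numbers and evaluations of $d$ have unit cost. A $b\times b$ transportation problem can be solved with $O(b^4)$ operations [16].

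Let $u,v$ be inner nodes at the same stage and $f\ge0$ a function on the pairs of their successors. Put

$$W(u,v;f):=\min_\gamma\Big(\sum_{u',v'}\gamma(u',v')f(u',v')^r\Big)^{1/r},$$

where $\gamma$ ranges over the couplings of the two successor distributions. This quantity is monotone and positively homogeneous in $f$. Define

$$D:=d\ \text{ on leaves},\qquad D(u,v):=W(u,v;D)\ \text{ on inner nodes}.\tag{2.1}$$

This is the usual recursion [18]. A feasible coupling amounts to a choice of $\gamma$ at every pair of nodes, so $D$ equals $\mathsf{dl}_r(\mathbb P,\tilde{\mathbb P})$ at the two roots. We allow $u$ and $v$ to belong to the same tree. By backward induction and the triangle inequality of the Wasserstein distance, $D$ is a pseudometric on the nodes of each stage.

Comparing $u$ by (2.1) with nodes of total size $n$ involves at most $s(u)\,n$ pairs per stage. It therefore costs

$$O(b^4T\,s(u)\,n)\tag{2.2}$$

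operations, and it also yields $D$ on the corresponding pairs of descendants.

An *estimate* for a pair $(u,v)$ is a number $e\ge D(u,v)$. It is *$\alpha$-accurate* if $e\le\alpha D(u,v)$. The outputs of our algorithms are estimates whatever the random choices. Only their accuracy is subject to chance.

## 3. Cuts and Samples.

A *cut* of $u$ is a set $Z$ of descendants which meets every path from $u$ to a leaf exactly once. Let $v$ be at the stage of $u$. Suppose that $f(z,y)\ge0$ is given for all $z\in Z$ and all descendants $y$ of $v$ at the stage of $z$. Starting from these values, apply $W$ backwards to the pairs above the cut, and denote the result by $f^Z(u,v)$. By monotonicity, $f\ge D$ implies $f^Z(u,v)\ge D(u,v)$.

For a function $\rho\ge0$ on $Z$ put

$$\Phi^r:=\sum_{z\in Z}p(z\mid u)\rho(z)^r,\qquad \nu(z):=\frac{p(z\mid u)\rho(z)^r}{\Phi^r}\quad(\text{if }\Phi>0).\tag{3.1}$$

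Neither $\Phi$ nor the probability measure $\nu$ depends on $v$.

**Lemma 3.1 (Propagation).** *If $f(z,y)\le\alpha D(z,y)+\beta\rho(z)$ on the cut, with $\alpha,\beta\ge0$, then $f^Z(u,v)\le\alpha D(u,v)+\beta\Phi$.*

*Proof.* Run the Markov chain on pairs of nodes which starts at $(u,v)$ and uses optimal couplings from (2.1). Stop it when its first coordinate enters $Z$, and let $\pi$ be the law of the stopped pair. Before stopping, each coordinate moves with the probabilities of its own tree. Hence

$$\sum_y\pi(z,y)=p(z\mid u),\qquad \pi(z,y)\le p(y\mid v),\qquad D(u,v)=\|D\|_{L^r(\pi)}.\tag{3.2}$$

The couplings used by the chain are feasible in the recursion for $f^Z$, so $f^Z(u,v)\le\|f\|_{L^r(\pi)}$. Minkowski's inequality gives the assertion. □

The next lemma states that the error $\Phi$ can be large compared with $D(u,v)$ only if a sample from $\nu$ reveals it. Fix $\lambda>0$ and $0\le\tau<1$. We say that $v$ *covers* $z\in Z$ if

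$$p\big(\{y: D(z,y)<\lambda\rho(z)\}\mid v\big)>\tau\,p(z\mid u).$$

Here and below, $y$ ranges over nodes at the stage of $z$.

**Lemma 3.2 (Detection).** *Let $\Phi>0$, and let $U$ be the set of nodes in $Z$ which $v$ does not cover. Then*

$$D(u,v)^r\ge(1-\tau)\,\nu(U)\,\lambda^r\Phi^r .$$

*Proof.* Take $\pi$ from (3.2) and $z\in U$. The pairs $(z,y)$ with $D(z,y)<\lambda\rho(z)$ have mass at most $\tau p(z\mid u)$. The other pairs $(z,y)$ thus contribute at least $(1-\tau)p(z\mid u)\lambda^r\rho(z)^r$ to $\|D\|^r_{L^r(\pi)}$. Sum over $U$. □

**Lemma 3.3 (Rank of a sample).** *Let $\mu$ be a measure of mass at most one on a finite set, $g$ a real function on it, and $0<\kappa\le1$. Make $M$ independent draws, each returning $x$ with probability $\mu(x)$ and nothing otherwise. Let $g^*$ be the least value of $g$ on the returned points ($\infty$ if there are none). Then $\mu\{g<g^*\}\le\kappa$, except with probability at most $e^{-\kappa M}$.*

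*Proof.* We may assume that the mass of $\mu$ exceeds $\kappa$. Let $g_0$ be the least number with $\mu\{g\le g_0\}>\kappa$. Then $\mu\{g<g_0\}\le\kappa$, and $g^*>g_0$ has probability at most $(1-\kappa)^M$. □

The last lemma disposes of the large subtrees. Fix a forest with at most $n$ leaves, one of its roots $u_0$, and a threshold $h\ge1$. A node is *light* if its size is at most $h$, and *heavy* otherwise. The *frontier* consists of the light successors of heavy nodes, together with $u_0$ if it is light.

**Lemma 3.4 (Frontier).** *The frontier has at most $bTn/h+1$ nodes. Suppose that estimates are known between each frontier node and all light nodes at its stage. Then $O(b^4Tn^2/h)$ operations yield estimates between $u_0$ and all roots. These are $\alpha$-accurate if the given ones are.*

*Proof.* Each stage has fewer than $n/h$ heavy nodes, and the last stage has none. This bounds the frontier. Apply $W$ backwards to the pairs which contain a heavy node; there are at most $2n^2/h$ of them per stage. A pair of their successors either contains a heavy node again, or consists of a frontier node and a light node. The same alternative holds for $u_0$ paired with a root. Monotonicity and homogeneity of $W$ preserve the accuracy. □

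## 4. The Factor Three.

We first use these lemmas in their simplest form. No assumption on the probabilities is needed here.

**Theorem 4.1 (Subquadratic estimation).** *Let $0<\varepsilon\le1$. There is a randomized algorithm which uses*

$$O\big(\varepsilon^{-1}b^5T^2N^{7/4}\log(NT)\big)$$

*operations and returns $E\ge\mathsf{dl}_r(\mathbb P,\tilde{\mathbb P})$. With probability at least $1-1/N$,*

$$E\le(3+\varepsilon)\,\mathsf{dl}_r(\mathbb P,\tilde{\mathbb P}).$$

*Proof.* Put $w:=\lceil N^{1/4}\rceil$, $h:=w^2$ and $\sigma:=\lceil12\varepsilon^{-1}\ln(2N(T+1))\rceil$. We produce the estimates required by Lemma 3.4 for the forest formed by both trees.

*Pivots.* For each stage $t$ draw $w\sigma$ leaves uniformly and select their ancestors at stage $t$. Select also a node of least size at that stage. The *pivots* are the light selected nodes and all their descendants. Compute $D$ exactly between each pivot and all nodes at its stage.

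For a light node $z$, let $a(z)$ be a nearest pivot at its stage and $\rho(z):=D(z,a(z))$. The function $f(z,y):=\rho(z)+D(a(z),y)$ satisfies

$$D(z,y)\le f(z,y)\le D(z,y)+2\rho(z).\tag{4.1}$$

*Estimates for a frontier node $u$.* Let $Z$ be the cut formed by the first nodes of size at most $w$ on the paths from $u$. Compute $f^Z(u,v)$ for all light $v$ at the stage of $u$.

If $\Phi>0$, draw $\sigma$ nodes independently from $\nu$ and compute their exact distances to all nodes at their stages. *Flag* $v$ if it has a descendant $y$ with $D(z,y)<\rho(z)$ for some drawn $z$. If the flagged nodes have total size at most $\sigma N/w$, replace their estimates by the exact values $D(u,v)$.

*Accuracy.* Fix a stage $t$ and a light node $z$ at stage $t$ or later. For light $v$ at stage $t$, put $\mu(v):=s(v)/N$ and let $g(v)$ be the least distance from $z$ to a descendant of $v$ at the stage of $z$. Then $\rho(z)\le g(v)$ for every light $v$ selected at stage $t$. By Lemma 3.3, the nodes with $g(v)<\rho(z)$ have total size at most $N/w$, except with probability $e^{-\sigma}$. If this bound holds for all $t$ and $z$, every flagged node receives its exact value.

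Now fix $(u,v)$ and take $\lambda=1$, $\tau=0$. If the nodes covered by $v$ have $\nu$-measure greater than $\varepsilon/4$, then $v$ is flagged, except with probability $e^{-\varepsilon\sigma/4}$. Otherwise Lemma 3.2 gives $\Phi\le D(u,v)/(1-\varepsilon/4)$, which is also true if $\Phi=0$. By (4.1) and Lemma 3.1,

$$f^Z(u,v)\le D(u,v)+2\Phi\le(3+\varepsilon)D(u,v).$$

There are at most $2N^2(T+1)^2$ exceptional events, each of probability at most $(2N(T+1))^{-3}$.

*Effort.* By (2.2), the pivots cost $O(b^4T^2\sigma w^3N)$ operations. There are $O(bTN/w^2)$ frontier nodes. Each has fewer than $w$ nodes per stage above its cut, so $f^Z$ costs $O(b^4TwN)$. The drawn nodes cost $O(b^4T\sigma wN)$, and so do the flagged ones. Together with Lemma 3.4 this gives $O(b^5T^2\sigma(w^3N+N^2/w))$. □

## 5. Almost Linear Time.

The preceding algorithm compares pivots, drawn nodes and flagged nodes exactly. Replacing all three kinds of comparisons by recursive estimates leads to the main theorem.

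**Theorem 5.1 (Constant factor estimation).** *For every $0<\delta\le1$ there are constants $C$ and $K$ and a randomized algorithm with the following properties. For any two trees, any pseudometric $d$ and any $r\ge1$, it uses*

$$O\big(N\,p_{\min}^{-\delta}\,(bT)^K\big)$$

*operations and returns $E\ge\mathsf{dl}_r(\mathbb P,\tilde{\mathbb P})$. With probability at least $1-1/N$,*

$$E\le C\,\mathsf{dl}_r(\mathbb P,\tilde{\mathbb P}).$$

*The implied constant depends on $\delta$ only, and one may take $C=\exp\exp O(\delta^{-5})$.*

**Corollary 1 (Trees with small branching).** *For $0<\delta\le1$ and $A\ge1$ there are $\eta>0$ and $C$ such that $O(N^{1+\delta})$ operations suffice for these guarantees, whenever $bT\le N^\eta$ and $p_{\min}\ge N^{-A}$.*

For the corollary, apply the theorem with $\delta/(2A)$ and put $\eta:=\delta/(2K)$.

**Remark 1.** Consider a multistage program with convex decision sets, whose loss is convex in the decision and uniformly $\Lambda$-Lipschitz in the scenario. By [17, Theorem 6.1], its optimal values on the two trees differ by at most $\Lambda E$. This bound holds on every run of either algorithm.

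**Parameters.** Let $k\ge2$ be an integer, to be chosen of order $1/\delta$. Put

$$\Gamma:=2/p_{\min}\ge N,\qquad L:=k^4,\qquad R:=\lceil\Gamma^{1/L}\rceil,$$

$$m:=R^{k^3},\qquad\theta:=R^{-k^2},\qquad\sigma:=\lceil\ln^2\Gamma\rceil,\qquad\kappa:=\frac{\theta}{4m\sigma}.$$

We may assume that

$$b(T+1)\le R\qquad\text{and}\qquad(L+1)^2(2\sigma)^L\le R.\tag{5.1}$$

Indeed, if the first inequality fails, then $N\le\Gamma\le(b(T+1))^L$, and the exact recursion meets the claimed bound with $K=L+4$. The second holds as soon as $\Gamma$ exceeds a constant depending on $k$. Below any such constant $N$ is bounded, and we again use the exact recursion.

We construct algorithms $\mathcal A_1,\dots,\mathcal A_k$ and constants $C_1,\dots,C_k$. The input of $\mathcal A_i$ is a forest with at most $m^i$ leaves and a root $u_0$. Its output consists of estimates between $u_0$ and all roots, which are meant to be $C_i$-accurate. The algorithm $\mathcal A_1$ is the exact recursion, and $C_1:=1$.

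For $i\ge2$ put $n:=m^i$, $h:=m^{i-1}/2$ and

$$\beta_0:=C_{i-1},\qquad\beta_j:=17\beta_{j-1}^3,\qquad C_i:=\beta_{2L}.\tag{5.2}$$

For $c=0,\dots,L$ let $X_c$ be the set of light nodes of size at most $R^c$, and $X_c(t)$ its part at stage $t$. These sets contain all descendants of their members. All leaves belong to $X_0$, and all light nodes to $X_L$.

The algorithm is built from subroutines $\mathrm{Row}_{c,c'}$. For $u\in X_c(t)$, the call $\mathrm{Row}_{c,c'}(u)$ returns estimates between $u$ and all *targets* $v\in X_{c'}(t)$, meant to be $\beta_{c+c'}$-accurate. It does nothing if there are no targets.

**Pivots.** For each stage $t$ of the forest, repeat the following $\sigma/\kappa$ times. Draw a leaf uniformly and let $v$ be its ancestor at stage $t$. If $v$ is light, draw a path from $v$ to a leaf according to the conditional probabilities, and put all its nodes into a set $S$. In addition, put a node of least size at each stage into $S$ if it is light.

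Thus $S$ meets every nonempty set $X_{c'}(t)$. For $z$ at a stage $t$ where this set is nonempty, write

$$\Delta_{c'}(z):=\min\{D(z,a):a\in S\cap X_{c'}(t)\}.$$

This quantity is used in the analysis only.

**The table with index $(c,c')$.** At each stage $t$ where $X_c(t)$ and $X_{c'}(t)$ are nonempty, do the following for every $a\in S\cap X_{c'}(t)$.

- Call $\mathrm{Row}_{c',c}(a)$, with output $e_a$.
- Let $q_a$ minimize $e_a$ over $X_c(t)$.
- Call $\mathrm{Row}_{c,c'}(q_a)$, with output $e'_a$.

For $z\in X_c(t)$ and $y\in X_{c'}(t)$ define

$$\rho_{c,c'}(z):=\min_a e_a(z),\qquad F_{c,c'}(z,y):=2\rho_{c,c'}(z)+e'_{a(z)}(y),$$

where $a(z)$ attains the minimum. We store $\rho_{c,c'}$, $a(\cdot)$ and the $e'_a$, so that a value of $F_{c,c'}$ costs $O(1)$ operations.

With $a=a(z)$ we have $D(z,q_a)\le e_a(z)+e_a(q_a)\le2\rho_{c,c'}(z)$. Hence $F_{c,c'}\ge D$. If all the calls are $\alpha$-accurate, then also

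$$F_{c,c'}(z,y)\le\alpha D(z,y)+4\alpha\rho_{c,c'}(z),\qquad\rho_{c,c'}(z)\le\alpha\Delta_{c'}(z).\tag{5.3}$$

The first inequality follows from $e'_a(y)\le\alpha\,(D(z,y)+2\rho_{c,c'}(z))$, and the second from $e_a(z)\le\alpha D(z,a)$ for all $a$.

**Remark 2.** The pivot $a$ may be much larger than $z$. The detour through $q_a$ ensures that the table with index $(c,c')$ needs only rows with index sum $c+c'$.

**The subroutine $\mathrm{Row}_{c,c'}(u)$.** If $c=0$, then $s(u)=1$ and we use the exact recursion. For $c\ge1$ put $\alpha:=\beta_{c+c'-1}$. Let $Z$ be the cut formed by the first nodes of $X_{c-1}$ on the paths from $u$. Call $z\in Z$ *rare* if $p(z\mid u)<\theta$.

1. For rare $z$, let $f(z,\cdot)$ be the output of $\mathrm{Row}_{c-1,c'}(z)$, and put $\rho(z):=0$. For the other $z\in Z$, put $f(z,\cdot):=F_{c-1,c'}(z,\cdot)$ and $\rho(z):=\rho_{c-1,c'}(z)$. Compute $f^Z(u,v)$ for all targets $v$.

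2. Form $\Phi$ and $\nu$ as in (3.1). If $\Phi>0$, draw $\sigma$ nodes independently from $\nu$. For each drawn $z$ call $\mathrm{Row}_{c-1,c'}(z)$, with output $e_z$. *Flag* a target $v$ if, for some drawn $z$,
$$p\big(\{y:e_z(y)<\rho(z)/\alpha\}\mid v\big)>\theta/2 .\tag{5.4}$$

3. If the flagged targets have total size at most $h$, call $\mathcal A_{i-1}$ once on the forest formed by them and $u$, with distinguished root $u$. This forest has at most $2h=m^{i-1}$ leaves.

4. Return the smallest estimate found for each target.

A row with index sum $j$ uses only rows and tables with index sum $j-1$. So $\mathcal A_i$ can draw $S$ and then build all tables in the order of increasing $c+c'$. After that it calls $\mathrm{Row}_{L,L}$ for every frontier node and finishes by Lemma 3.4. By induction, all outputs are estimates.

Call a run *regular* if the following two conditions hold in all executions of the algorithms $\mathcal A_i$, $i\ge2$, including the recursive ones.

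**(R1)** For all $c'$, all stages $t$ with $X_{c'}(t)\ne\emptyset$, and all light $z$ at stage $t$ or later,
$$\sum_{v\in X_{c'}(t)}s(v)\,p\big(\{y:D(z,y)<\Delta_{c'}(z)\}\mid v\big)\le\kappa n .$$

**(R2)** In every execution of Step 2 with $\Phi>0$, define covering with $\lambda=\alpha^{-2}$ and $\tau=1/2$. If a target covers a set of $\nu$-measure greater than $1/2$, then it covers one of the drawn nodes.

**Lemma 5.2 (Accuracy).** *In a regular run, $\mathrm{Row}_{c,c'}$ is $\beta_{c+c'}$-accurate and $\mathcal A_i$ is $C_i$-accurate.*

*Proof.* We use induction on $i$ and, for fixed $i$, on $c+c'$. The cases $i=1$ and $c=0$ are exact. In the other cases the subordinate rows are $\alpha$-accurate, and (5.3) holds for the table with index $(c-1,c')$.

We show first that the call in Step 3 takes place. Let $z$ be a drawn node. If $e_z(y)<\rho(z)/\alpha$, then $D(z,y)<\Delta_{c'}(z)$ by (5.3). By (R1), the targets satisfying (5.4) for this $z$ have total size at most $2\kappa n/\theta$. All flagged targets together thus have size at most

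$$\frac{2\sigma\kappa n}{\theta}=\frac n{2m}=h.$$

They receive $C_{i-1}$-accurate estimates, and $C_{i-1}\le\beta_{c+c'}$.

Now let $v$ be a target which is not flagged. Then $v$ covers no drawn node $z$. Indeed, a drawn node is not rare, so $p(z\mid u)/2\ge\theta/2$. Moreover, $D(z,y)<\rho(z)/\alpha^2$ implies $e_z(y)<\rho(z)/\alpha$. Covering would therefore imply (5.4).

By (R2), the nodes not covered by $v$ have $\nu$-measure at least $1/2$. Lemma 3.2 gives

$$\Phi\le4^{1/r}\alpha^2D(u,v)\le4\alpha^2D(u,v),$$

and this is trivially true if $\Phi=0$. On the entire cut, including the rare nodes, we have $f\le\alpha D+4\alpha\rho$. By Lemma 3.1,

$$f^Z(u,v)\le(\alpha+16\alpha^3)D(u,v)\le\beta_{c+c'}D(u,v).$$

The assertion for $\mathcal A_i$ follows from Lemma 3.4. □

**Lemma 5.3 (Effort).** *There is an absolute constant $c_0$ such that $\mathcal A_i$, $i\le k$, uses at most $m^iR^{c_0k^3}$ operations on every run.*

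*Proof.* All exponents written $O(1)$ in this proof are absolute constants. We use (5.1) throughout.

Consider a call of $\mathrm{Row}_{c,c'}(u)$ with $c\ge1$. Nodes above the cut have size greater than $R^{c-1}$, while $s(u)\le R^c$. There are thus fewer than $R$ of them per stage, and $|Z|\le RbT\le R^2$. Apart from its subordinate calls, the row costs $nR^{O(1)}$ operations. By (2.2), the same is true for $c=0$.

Next we count the rows generated by one row, leaving aside those inside calls of $\mathcal A_{i-1}$. They form a tree of calls of depth at most $L$. Each call has at most $\sigma$ children for drawn nodes and at most $R^2$ children for rare nodes.

Along a branch of this tree, each argument is a descendant of the previous one. The product of the conditional probabilities of these steps is at least $p_{\min}\ge R^{-k^4}$. Each rare step contributes a factor below $R^{-k^2}$, so a branch has at most $k^2$ rare steps. There are at most $2^j$ patterns of rare and drawn steps of length $j$. Consequently the tree has at most

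$$(L+1)(2\sigma)^LR^{2k^2}\le R^{2k^2+1}$$

calls.

The set $S$ has at most $(T+1)^2\sigma/\kappa+T+1\le mR^{k^2+O(1)}$ nodes. Each of the $(L+1)^2$ tables starts at most $2|S|$ rows, and the frontier starts at most $2mR+1$. So $\mathcal A_i$ executes at most $mY$ rows, where $Y=R^{3k^2+O(1)}$. Drawing $S$, storing the tables and applying Lemma 3.4 cost at most $mYnR^{O(1)}$ further operations.

Each row calls $\mathcal A_{i-1}$ at most once. The effort $t_i$ of $\mathcal A_i$ therefore satisfies

$$t_i\le mY\big(m^iR^{O(1)}+t_{i-1}\big),\qquad t_1\le m^2R^{O(1)}.$$

Dividing by $m^i$ and iterating, we obtain $t_i/m^i\le k\,m\,Y^kR^{O(1)}\le R^{c_0k^3}$. □

*Proof.* (Proof of Theorem 5.1) Take the least $i\ge1$ with $m^i\ge N$, and apply $\mathcal A_i$ to the two trees. We have $i\le k$ because $m^k=R^L\ge N$, and $m^i\le mN$. Since $R\le2\Gamma^{1/k^4}$, Lemma 5.3 bounds the effort by

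$$NR^{(c_0+1)k^3}=O\big(N\,\Gamma^{(c_0+1)/k}\big).$$

The choice $k:=\max\{2,\lceil(c_0+1)/\delta\rceil\}$ gives the stated number of operations.

It remains to show that the run is regular with high probability. Fix $c'$, $t$ and $z$ in (R1), and let $n'\le n$ be the number of leaves of the forest. Consider a node $y$ at the stage of $z$ whose ancestor $v$ at stage $t$ belongs to $X_{c'}$. One pivot draw for stage $t$ puts $y$ into $S\cap X_{c'}$ with probability

$$\mu(y)=s(v)\,p(y\mid v)/n'.$$

Lemma 3.3, with $g=D(z,\cdot)$ and $M=\sigma/\kappa$, shows that this instance of (R1) fails with probability at most $e^{-\sigma}$. An instance of (R2), for one call and one target, fails with probability at most $2^{-\sigma}$. Both bounds hold conditionally on all earlier random choices.

For large $\Gamma$ there are at most $\Gamma^3$ executions and calls, each with at most $\Gamma^4$ instances. The run is thus regular except with probability $\Gamma^72^{-\sigma}$. This is at most $1/N$ once $\Gamma$ exceeds a constant, which we may assume as before. Lemma 5.2 now applies.

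Finally, (5.2) gives $5\beta_j\le(5\beta_{j-1})^3$. Hence $C:=C_k\le5^{3^{2k^5}}$. □

## 6. Lower Bounds.

The bounds in this section count evaluations of $d$. They concern algorithms which access the metric in no other way, and do not exclude faster methods for particular metrics.

The dependence on $b$ cannot be dropped from Theorems 4.1 and 5.1. For $T=1$ the nested distance is the Wasserstein distance, and the quadratic lower bound of [5] applies. The same bound applies to the Wasserstein distance between the scenario laws of two binary trees, for which Corollary 1 estimates the nested distance in almost linear time.

Randomization cannot be dropped either.

**Theorem 6.1 (Deterministic algorithms).** *Let both trees be complete binary trees with $n$ equally likely leaves. A deterministic algorithm which returns a $C$-accurate estimate of $\mathsf{dl}_r$ for every pseudometric $d$ evaluates at least $n^2/C^r$ distances on some input.*

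*Proof.* Let all distinct leaves have distance $1$, so that the output is at least $1$. Suppose that the algorithm evaluates $q$ distances.

A uniformly random isomorphism between the trees sends each leaf to a uniformly distributed leaf. Hence there is an isomorphism $\psi$ for which at most $q/n$ of the pairs $(\omega,\psi(\omega))$ have been evaluated. Change the distance of all the other such pairs to $0$. The result is a pseudometric on which the algorithm behaves identically.

The coupling induced by $\psi$ is feasible, so now $\mathsf{dl}_r^r\le q/n^2$. It follows that $1\le C^rq/n^2$. □

**Remark 3.** The proof shows that, for the discrete metric, no list of fewer than $n^2/C^r$ distances implies $\mathsf{dl}_r\ge1/C$. In particular, a dual solution [17, Theorem 7.2] with this value cannot be verified from such a list. Our estimates are tight with high probability, but they carry no certificate of tightness.

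The factor $3$ is optimal among truly subquadratic algorithms which work for all orders.

**Theorem 6.2 (Factors below three).** *Let $T\ge1$, $b\ge2$, $n:=b^T$ and $1\le C<3$. There are two trees with $N\le3n$, at most $b+1$ successors per node and $p_{\min}=n^{-2}$, which have the following property. If $r>2\ln n/\ln(3/C)$, then every randomized algorithm which, for each metric, returns a $C$-accurate estimate with probability at least $2/3$ evaluates at least $n^2/(3\cdot16^T)$ distances in expectation on some input.*

For fixed $T>20$ and $b\to\infty$, Theorem 4.1 attains any fixed factor above $3$ on these trees with $O(N^{7/4+5/T}\log N)$ operations. Any factor below $3$ requires $\Omega(N^2)$ for the orders stated.

*Proof.* The second tree is the complete $b$-ary tree with equal probabilities. The root of the first tree is *active*. An active inner node has $b$ active successors, each of probability $b^{-2}$, and one *idle* successor of probability $1-1/b$. An idle inner node has a single, idle successor. The first tree has $n$ active and fewer than $n$ idle leaves.

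Assign a bit $x(\omega,\tilde\omega)$ to each pair of an active leaf and a leaf of the second tree. Put $d=3$ on the pairs with bit $0$, $d=1$ on all other pairs from different trees, and $d=2$ on distinct leaves of the same tree. This is a metric, since every triangle has a side within one tree.

For active $u$ and for $v$ in the second tree, define

$$\varphi(u,v):=\bigwedge_{u'}\bigvee_{v'}\varphi(u',v'),$$

with $\varphi=x$ on leaves. Here $u'$ ranges over the active successors of $u$, and $v'$ over the successors of $v$.

If $\varphi(u,v)$ is true, then $D(u,v)=1$, by induction. Indeed, send each active $u'$ to some $v'$ for which $\varphi(u',v')$ is true. No $v'$ receives more than its mass $1/b$. The idle successor, which has distance $1$ from every $v'$, supplies the rest.

If $\varphi(u,v)$ is false, then for some $u'$ all $\varphi(u',v')$ are false, and $D(u,v)^r\ge b^{-2}\min_{v'}D(u',v')^r$. By induction, a false formula at the roots gives $\mathsf{dl}_r\ge3n^{-2/r}>C$.

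A $C$-accurate estimate therefore determines the value of $\varphi$ at the roots. This is a complete $b$-ary AND–OR formula of height $2T$ in $n^2$ distinct bits, and each evaluation of $d$ reads at most one bit. Lemma A.1 gives the bound. □

## 7. Summary and Outlook.

On trees with small branching, short horizon and polynomially bounded inverse probabilities, the nested distance can be estimated within a constant factor in almost linear time. The constraints on the coupling are what makes this possible. When pivots describe a subtree poorly, a few sampled descendants show which other subtrees can be close to it.

### Future Research

**The Constant.** The factor in Theorem 5.1 is far too large for practical use. We do not know whether $3+\varepsilon$ is attainable in almost linear time.

**Fixed Order.** Theorem 6.2 needs an order which grows with $\log N$. For $r=1$ or $r=2$, it remains open whether factors below $3$ are possible in truly subquadratic time.

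**Rare Scenarios.** The dependence on $p_{\min}$ enters through the rare nodes in Section 5. It is absent from Theorem 4.1 and may be avoidable.

## REFERENCES

[1] A. Abboud, A. Backurs, T. D. Hansen, V. Vassilevska Williams, and O. Zamir, *Subtree isomorphism revisited*, ACM Trans. Algorithms, 14 (2018).

[2] A. Andoni and N. S. Nosatzki, *Edit distance in near-linear time: it's a constant factor*, in Proc. FOCS, 2020.

[3] D. Arthur and S. Vassilvitskii, *k-means++: the advantages of careful seeding*, in Proc. SODA, 2007.

[4] J. Backhoff Veraguas, M. Beiglböck, Y. Lin, and A. Zalashko, *Causal transport in discrete time and applications*, SIAM J. Optim., 27 (2017), pp. 2528–2562.

[5] M. Bădoiu, A. Czumaj, P. Indyk, and C. Sohler, *Facility location in sublinear time*, in Proc. ICALP, 2005.

[6] S. Ben Daniel, *Causal distance: comparing randomized computations that must be matched in time*, arXiv:2612.12703, 2026.

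[7] L. Beretta and A. Rubinstein, *Approximate earth mover's distance in truly-subquadratic time*, arXiv:2310.19514, 2023.

[8] R. Bontorno and S. Hou, *Nested optimal transport distances*, arXiv:2509.06702, 2025.

[9] J. Brakensiek and A. Rubinstein, *Constant-factor approximation of near-linear edit distance in near-linear time*, in Proc. STOC, 2020.

[10] *A certified lazy dynamic programming method for discrete adapted optimal transport and barycenters on scenario trees*, arXiv:2612.07654, 2026.

[11] D. Chakraborty, D. Das, E. Goldenberg, M. Koucký, and M. Saks, *Approximating edit distance within constant factor in truly sub-quadratic time*, J. ACM, 67 (2020).

[12] S. Eckstein and G. Pammer, *Computational methods for adapted optimal transport*, Ann. Appl. Probab., 34 (2024), pp. 675–713.

[13] M. Horejšová, S. Vitali, M. Kopa, and V. Moriggia, *Evaluation of scenario reduction algorithms with nested distance*, Comput. Manag. Sci., 17 (2020).

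[14] H. Huang, Z. Wang, and S. Zhang, *Constant approximation of Fréchet distance in near-linear time*, arXiv:2611.00240, 2026.

[15] M. Koucký and M. Saks, *Constant factor approximations to edit distance on far input pairs in nearly linear time*, in Proc. STOC, 2020.

[16] J. B. Orlin, *A faster strongly polynomial minimum cost flow algorithm*, Oper. Res., 41 (1993), pp. 338–350.

[17] G. Ch. Pflug and A. Pichler, *A distance for multistage stochastic optimization models*, SIAM J. Optim., 22 (2012), pp. 1–23.

[18] G. Ch. Pflug and A. Pichler, *Multistage Stochastic Optimization*, Springer, 2014.

[19] A. Pichler and M. Weinhardt, *The nested Sinkhorn divergence to learn the nested distance*, Comput. Manag. Sci., 19 (2022), pp. 269–293.

[20] Z. Qu and B. Tran, *Entropic regularization of the nested distance*, arXiv:2107.09864, 2021.

[21] M. Saks and A. Wigderson, *Probabilistic Boolean decision trees and the complexity of evaluating game trees*, in Proc. FOCS, 1986.

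[22] M. Santha, *On the Monte Carlo Boolean decision tree complexity of read-once formulae*, Random Structures Algorithms, 6 (1995).

[23] M. Thorup and U. Zwick, *Approximate distance oracles*, J. ACM, 52 (2005), pp. 1–24.

## Appendix A.

Lower bounds for AND–OR formulas, and the input distributions below, go back to Saks and Wigderson [21] and Santha [22]. We include a proof of the form used in Theorem 6.2.

Consider a complete $b$-ary AND–OR formula of height $g$ in distinct variables. We define input laws $\mu_0$ and $\mu_1$ under which its value is $0$ and $1$, respectively. For $g=0$ they are point masses. At an AND gate, $\mu_1$ gives all subformulas independent inputs from their laws $\mu_1$. The law $\mu_0$ does the same, except that one uniformly chosen subformula receives its law $\mu_0$. At an OR gate the roles of $0$ and $1$ are exchanged.

**Lemma A.1.** *Let a randomized algorithm read $q$ variables and then accept or reject. For both $j=0$ and $j=1$,*

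$$|\mathrm P_{\mu_0}(\text{accept})-\mathrm P_{\mu_1}(\text{accept})|\le(4/b)^g\,\mathrm E_{\mu_j}q .$$

*In particular, evaluating the formula with error probability at most $1/3$ requires $(b/4)^g/3$ queries in expectation on some input.*

*Proof.* For $g=0$ the left-hand side is at most the probability that the variable is read. Let $g\ge1$. By symmetry we may assume that the root is an AND gate. Put $\zeta:=4^{g-1}/b^g$.

Apply the induction hypothesis to one subformula, with the inputs of the others simulated from their laws $\mu_1$. Averaging over the $b$ subformulas bounds the left-hand side by $\zeta\,\mathrm E_{\mu_1}q$, for every algorithm. This settles $j=1$.

For $j=0$, put $Q:=1/(2\zeta)$ and truncate the algorithm after $q':=\min\{q,\lfloor Q\rfloor\}$ queries. Let $V$ be the total variation distance between the laws, under $\mu_0$ and $\mu_1$, of its random choices together with the answers received. The bound just proved applies to every test based on this record, so

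$$V\le\zeta\,\mathrm E_{\mu_1}q'\le\zeta\,(\mathrm E_{\mu_0}q'+QV).$$

Hence $V\le2\zeta\,\mathrm E_{\mu_0}q$. For either answer of the original algorithm, its probability under $\mu_0$ exceeds that under $\mu_1$ by at most

$$V+\mathrm P_{\mu_0}(q>Q)\le4\zeta\,\mathrm E_{\mu_0}q .$$

Since $4\zeta=(4/b)^g$, the proof is complete. □
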